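# When Can Parallel Mixtures Be Demixed Separately? A Classification and an Undecidability Theorem for Joint Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint independent subspace analysis (JISA) assigns one demixing matrix to each of several parallel mixtures. We ask whether this restriction costs anything when the mixtures are uncorrelated and have identical statistics. For the surrogate function of Scheibler and Ono, we determine exactly which subspace dimensions make it harmless. Separate demixing is optimal for all covariance matrices if and only if there are at most two subspaces, or the model consists of two single sources and one background subspace. In the latter case we also reduce the global minimization to a one-dimensional search over eigenvalue bounds. For all other dimensions, two mixtures can already be demixed jointly at a strictly lower cost. We then show that, for three subspaces, it is undecidable whether joint demixing helps. This holds for uniformly well-conditioned matrices, and under the promise that the gain is either zero or at least a fixed amount per sensor.

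**Index Terms**—Blind source separation, joint independent subspace analysis, parallel mixtures, joint diagonalization, undecidability.

## I. Introduction

Independent subspace analysis (ISA) separates a mixture into independent groups of components [2]. JISA does so for several parallel mixtures, such as the frequency bins of an audio recording [3]. Scheibler and Ono [1] gave majorization-minimization algorithms for JISA that extend auxiliary-function-based independent vector analysis [4]. Each step works on a surrogate defined by one weighted covariance matrix per subspace and mixture. Its stationary points solve a block version of the hybrid exact-approximate diagonalization problem [5].

For two subspaces, the surrogate is minimized by an eigenvalue decomposition [1]. This covers the extraction of one source from a Gaussian background. For more subspaces or more sources, [1] and [6] use block coordinate descent and report that no general solution is known.

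The contrast function of [1] depends on each subspace only through its norm, taken over all mixtures. JISA is therefore ISA of the stacked observations, with a demixing matrix constrained to be block diagonal. *Does this constraint lose anything?* It plainly can if the mixtures are correlated. It also can if their statistics differ, since a subspace may prefer to take more dimensions from one mixture than from another. We remove both reasons by taking uncorrelated mixtures with identical statistics. One might then expect the solution for one mixture, repeated, to be optimal.

To our knowledge, this question has not been studied in source separation. Its closest analogues are the inseparability of parallel interference channels [7] and of broadcast channels with linear transceivers [8], and the advantage of a maximally mixed ancilla for quantum channels [9]. Our undecidability proof starts from the theorem MIP\* = RE [10]. A recent preprint uses related tests on pairs of projectors to study the uncomputability of Gaussian network capacity [11]. NP-hardness is known for quadratic optimization over Grassmannians [12]. None of these works treats the JISA surrogate, where a reduction has only three positive definite matrices at its disposal.

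*Contributions:* Let $M$ be the number of sensors and $d_1,\dots,d_L$ the subspace dimensions.

1. Separate demixing is always optimal if and only if $L\le2$ or $M-\max_\ell d_\ell\le2$ (Theorem 1). In the overdetermined model of [1], the condition is that there are at most two target sources.
2. For $L=3$, no algorithm can tell a gain of zero from a gain proportional to $M$ (Theorem 3). This gain requires demixing vectors that combine different mixtures.
3. As by-products, we obtain an exact formula for two sources and a background (Corollary 1), and NP-hardness of approximating the ordinary three-subspace minimum within an error proportional to $M$ (Corollary 2).

*Organization:* Section II defines the problem and collects the tools. Section III proves the classification, and Section IV the undecidability theorem. Section V concludes.

## II. Background

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\mathrm i$ for the imaginary unit. Standard matrix facts can be found in [13].

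### A. Separate and Joint Demixing

An *instance* consists of positive definite matrices $V_1,\dots,V_L\in\mathbb C^{M\times M}$ and positive integers $d_1,\dots,d_L$ with sum $M$. For $W=[W_1\cdots W_L]$ with $W_\ell\in\mathbb C^{M\times d_\ell}$, the surrogate of [1] is
$$\mathcal J(W)=\sum_{\ell}\operatorname{tr}(W_\ell^HV_\ell W_\ell)-\log|\det W|^2.\tag{1}$$
The within-subspace covariances of [1] have been absorbed into $W_\ell$, which only adds a constant.

Stacking $F$ uncorrelated mixtures with these statistics gives the *$F$-fold instance*, with matrices $V_\ell\otimes I_F$ and dimensions $Fd_\ell$. Let $J_F$ be its minimum divided by $F$. Separate demixing attains $J_1$ per mixture. Since $FJ_F$ is subadditive, $J_F$ converges to $J_\infty=\inf_FJ_F$. We call $J_1-J_\infty$ the *gain*.

A matrix is *local* if each of its columns is supported on one mixture. Let $J_{\rm loc}$ be the infimum of $\mathcal J(W)/F$ over all $F$ and all local $W$. This allows dimensions to be redistributed among mixtures, and $J_\infty\le J_{\rm loc}\le J_1$.

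Among matrices $W_\ell$ with a given range, (1) is minimized when $W_\ell^HV_\ell W_\ell=I$. Hence $J_F=M-F^{-1}\log\Phi_F$, where, with $A_\ell=V_\ell^{-1}$,
$$\Phi_1=\max_W\frac{|\det W|^2}{\prod_\ell\det(W_\ell^HV_\ell W_\ell)}=\max_{Q_\ell^HQ_\ell=I}\big|\det[A_1^{1/2}Q_1\cdots A_L^{1/2}Q_L]\big|^2,\tag{2}$$
and $\Phi_F$ is the same quantity for the $F$-fold instance. The last expression extends $\Phi_F$ continuously to positive semidefinite $A_\ell$. A common congruence of the $V_\ell$ shifts every $J_F$ by the same constant.

### B. Elimination of Two Subspaces

For $L=3$ and $W_1$ of full column rank, put
$$\Psi(W_1)=\max_{W_2,W_3}\log\frac{|\det W|^2}{\det(W_2^HV_2W_2)\det(W_3^HV_3W_3)}.$$
The first lemma gives the value of the pairwise update of [1]. We allow $d_1=0$.

**Lemma 1.** *Let the columns of $Q$ be an orthonormal basis of $(\operatorname{range}W_1)^\perp$, and let $\tilde A_\ell=Q^HA_\ell Q$. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $\tilde A_3^{-1}\tilde A_2$, then*
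$$e^{\Psi(W_1)}=\det(W_1^HW_1)\,\det\tilde A_3\,\prod_{k\le d_2}\mu_k.$$

*Proof.* With $Y_\ell=Q^HW_\ell$, we have $|\det W|^2=\det(W_1^HW_1)|\det[Y_2\ Y_3]|^2$. Given $Y_\ell$, the smallest value of $W_\ell^HV_\ell W_\ell$ is $Y_\ell^H\tilde A_\ell^{-1}Y_\ell$. A congruence makes $\tilde A_3=I$ and extracts the factor $\det\tilde A_3$. Fischer's inequality then bounds the remaining ratio by $\det(Y_2^HY_2)/\det(Y_2^H\tilde A_2^{-1}Y_2)$, which is at most $\prod_{k\le d_2}\mu_k$ by interlacing. Eigenvectors give equality. ∎

Let $\nu$ be the Cauchy distribution, $d\nu=dy/(\pi(1+y^2))$.

**Lemma 2.** *Let $A_2=I+T$ and $A_3=I-T$, where $T$ is Hermitian, $\|T\|_{\rm op}<1$, and $T$ has at most $d_2$ positive and at most $d_3$ negative eigenvalues. Then*
$$\Psi(W_1)=\log\det(I+|T|)+\int\log\big|\det\big(W_1^H(I+\mathrm iyT)^{-1}W_1\big)\big|\,d\nu.$$

*Proof.* The matrix $\tilde T=Q^HTQ$ has size $d_2+d_3$ and inherits both eigenvalue bounds. Its $d_2$ largest eigenvalues are thus nonnegative, and the others are nonpositive. Lemma 1 gives $e^{\Psi}=\det(W_1^HW_1)\det(I+|\tilde T|)$. Now apply Poisson's formula $\log(1+|t|)=\int\log|1+\mathrm ity|\,d\nu$ to the eigenvalues of $\tilde T$ and $T$. The claim follows from Jacobi's identity
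$$\det(W_1^HW_1)\det(Q^HGQ)=\det G\,\det(W_1^HG^{-1}W_1),\qquad G=I+\mathrm iyT.\quad∎$$

### C. Games

A *game with $a$ answers* is a list of tests $(u_k,v_k,\mathcal F_k)$, $k=1,\dots,m$. Here $u_k,v_k$ are questions and $\mathcal F_k\subseteq\{1,\dots,a\}^2$ contains the forbidden pairs of answers. A *strategy of dimension $F$* assigns to each question $q$ orthogonal projectors $E_1^q,\dots,E_a^q$ with sum $I_F$. Its *loss* is
$$\frac1{mF}\sum_k\sum_{(c,c')\in\mathcal F_k}\operatorname{tr}(E_c^{u_k}E_{c'}^{v_k}).$$
These are the synchronous strategies of the literature. Those of dimension one are called *classical*. We use three known results.

- **(G1)** There are constants $a$ and $\epsilon>0$ and a computable map from Turing machines to games with $a$ answers, with the following property. If the machine halts, the infimum of the loss is zero. Otherwise every strategy has loss at least $\epsilon$. This is the constant-answer version [14, Thm. 6.10] of [10]. For its synchronous form, see [15, Sec. 1 and Thm. 2.2] and [16, Sec. 3.1].
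- **(G2)** For $a=3$ and some $\epsilon>0$, it is NP-hard to distinguish games having a classical strategy of loss zero from games whose classical strategies all have loss at least $\epsilon$. This is the gap version of graph 3-coloring [17].
- **(G3)** The magic square game has four answers and nine tests. It has a strategy of dimension four and loss zero, while every classical strategy has loss at least $1/9$ [18].

## III. Dimensions for Which Separate Demixing Is Optimal

**Theorem 1 (Classification).** *Fix $d_1,\dots,d_L$. If $L\le2$ or $M-\max_\ell d_\ell\le2$, then $J_F=J_1$ for all matrices and all $F$. Otherwise there are positive definite matrices for which $J_2<J_1$.*

The case $L=1$ is immediate. For $L=2$, apply Lemma 1 with $W_1$ empty. Stacking repeats every eigenvalue $F$ times, so $\Phi_F=\Phi_1^F$. The two propositions below cover the other cases.

### A. Two Sources and a Background

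**Proposition 1.** *If $d=(1,1,M-2)$, then $\Phi_F=\Phi_1^F$ for all $F$.*

*Proof.* Only $\Phi_F\le\Phi_1^F$ needs proof. By a congruence, assume $V_3=I$. Let $A=A_2$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $0<\mu<\lambda_1$, set $R_\mu=(A-\mu I)^{-1}$ if $\mu>\lambda_2$, and $R_\mu=0$ otherwise. Define
$$g(\mu)=\max\{\|w\|^2:\ w^HV_1w=1,\ w^HR_\mu w\le0\}.$$

We first show that
$$\mu\,g(\mu)\le\Phi_1.\tag{3}$$
By Lemma 1, it suffices that for each feasible $w$, the compression of $A$ to $w^\perp$ has an eigenvalue at least $\mu$. For $\mu\le\lambda_2$ this is interlacing. For $\mu>\lambda_2$, suppose instead that $S=A-\mu I$ is negative definite on $w^\perp$. The nonzero vector $v=R_\mu w$ is $S$-orthogonal to $w^\perp$, and so cannot lie in $w^\perp$. Since $v^HSv=w^HR_\mu w\le0$, we get $S\preceq0$, contradicting $\mu<\lambda_1$.

Next take an optimal $W_1$ for the $F$-fold instance, with $W_1^H(V_1\otimes I_F)W_1=I_F$. Lemma 1 gives
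$$\Phi_F=\det(W_1^HW_1)\,\mu_1\cdots\mu_F,$$
where $\mu_k$ is the $k$th largest eigenvalue of the compression of $A\otimes I_F$ to $(\operatorname{range}W_1)^\perp$. Fix $0<\theta<1$. We claim that
$$N_k=W_1^H(R_{\theta\mu_k}\otimes I_F)W_1$$
has at least $k$ nonpositive eigenvalues.

This is clear if $\theta\mu_k\le\lambda_2$. Otherwise $S=(A-\theta\mu_kI)\otimes I_F$ has exactly $F$ positive eigenvalues. It is positive definite on a $k$-dimensional subspace of $(\operatorname{range}W_1)^\perp$. If the claim failed, it would also be positive definite on an $(F-k+1)$-dimensional subspace of $\operatorname{range}(S^{-1}W_1)$. The two subspaces are $S$-orthogonal, so $S$ would have $F+1$ positive eigenvalues. This proves the claim.

We can therefore choose orthonormal $u_1,\dots,u_F\in\mathbb C^F$, in this order, with $u_k^HN_ku_k\le0$. Split $W_1u_k$ into its components in the $F$ mixtures. This expresses $(u_k^HN_ku_k,\|W_1u_k\|^2)$ as a convex combination of points of
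$$\{(w^HR_{\theta\mu_k}w,\ \|w\|^2):\ w^HV_1w=1\}.\tag{4}$$
This set is convex by the Toeplitz–Hausdorff theorem, so $\|W_1u_k\|^2\le g(\theta\mu_k)$. Hadamard's inequality and (3) yield
$$\Phi_F\le\prod_k\mu_k\,g(\theta\mu_k)\le\theta^{-F}\Phi_1^F.\tag{5}$$
Let $\theta\to1$. ∎

**Corollary 1.** *For $d=(1,1,M-2)$ and $V_3=I$,*
$$\Phi_1=\sup_{0<\mu<\lambda_1}\ \mu\,\min_{s\ge0}\lambda_{\max}\big(V_1^{-1}(I-sR_\mu)\big).$$

*Proof.* Equations (3) and (5), with $F=1$, give $\Phi_1=\sup_\mu\mu g(\mu)$. The inner minimum is the Lagrange dual of $g(\mu)$. There is no duality gap, since (4) is convex and $R_\mu$ is either zero or has a negative eigenvalue. ∎

### B. All Other Dimensions

**Proposition 2.** *If $L\ge3$ and $M-\max_\ell d_\ell\ge3$, there is an instance with $\Phi_2>\Phi_1^2$.*

*Proof.* By continuity, it suffices to find positive semidefinite $A_\ell$. We give two examples and then enlarge them.

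*The case $d=(1,1,1,1)$.* Let $v_3=(1,1,1,1)^\top$ and $v_4=(1,-1,1,-1)^\top$. Let $A_\ell$ be the orthogonal projector onto $\mathcal S_\ell$, where
$$\mathcal S_1=\{e_3,e_4\}^\perp,\quad\mathcal S_2=\{v_3,v_4\}^\perp,\quad\mathcal S_3=\operatorname{span}(e_3,v_3),\quad\mathcal S_4=\operatorname{span}(e_4,v_4).$$
Using $\mathcal S_1,e_3,e_4$ in one mixture and $\mathcal S_2,v_3,v_4$ in the other gives $\Phi_2\ge1$.

By Hadamard's inequality, $\Phi_1<1$ unless there is an orthonormal basis with $w_\ell\in\mathcal S_\ell$. Suppose there is one, and write $w_3=\alpha e_3+\beta v_3$ and $w_4=\gamma e_4+\delta v_4$. If $\beta\delta\ne0$, then $w_1\in\mathcal S_1\cap\mathcal S_2=\{0\}$. Thus $\beta\delta=0$, and considering $w_2$ gives $\alpha\gamma=0$. Up to scale, $(w_3,w_4)$ is then $(e_3,v_4)$ or $(v_3,e_4)$. Neither pair is orthogonal.

*The case $d=(1,2,2)$.* Let $\sigma_1=\operatorname{diag}(1,-1)$, $\sigma_2=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $t_1=1/2$ and $t_2=1/4$. In dimension five, set
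$$T=\operatorname{diag}(t_1\sigma_1,t_2\sigma_2,0),\qquad O=2^{-1/2}[I_2\ I_2\ 0]^\top,$$
and take $A_1=OO^H$, $A_2=I+T$, $A_3=I-T$. Then
$$O^H(I+\mathrm iyT)^{-1}O=pI-\mathrm i(n_1\sigma_1+n_2\sigma_2),\qquad n_j=\frac{t_jy}{2(1+t_j^2y^2)},$$
where $p=p(y)>0$.

For one mixture, an optimal $W_1$ is $Ow$ with $\|w\|=1$. The numbers $\zeta_j=w^H\sigma_jw$ satisfy $\zeta_1^2+\zeta_2^2\le1$. For two mixtures, take $W_1=O$ in the first mixture. Lemma 2 gives
$$\log\Phi_2-2\log\Phi_1\ge\int\log\frac{p^2+n_1^2+n_2^2}{p^2+(\zeta_1n_1+\zeta_2n_2)^2}\,d\nu.$$
The integrand is nonnegative. It vanishes only at finitely many $y$, because $n_1/n_2$ is a nonconstant rational function. The integral is therefore positive.

*Enlargement.* To increase $d_\ell$ by one, replace $A_\ell$ by $A_\ell\oplus1$ and every other $A_{\ell'}$ by $A_{\ell'}\oplus0$. A new subspace is added in the same way, starting from $d_\ell=0$ and $A_\ell=0$. Clearly $\Phi_2$ does not decrease.

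In (2), multiply $Q_\ell$ on the right by a unitary matrix so that its last row has at most one nonzero entry, and expand the determinant along that row. What remains is the old determinant with contractions in place of the isometries, times a factor of modulus at most one. By the polar decomposition, $\Phi_1$ does not increase. Up to order, all dimensions in the statement arise by enlarging one of the two examples. ∎

## IV. The Gain for Three Subspaces Is Undecidable

Both examples above gain by redistributing dimensions. We now construct instances where redistribution is useless. We encode a game in a bounded number of quadratic matrix equations, and then encode these in $V_1,V_2,V_3$. Throughout, a matrix defined for one mixture acts on $F$ mixtures through its Kronecker product with $I_F$.

### A. From Games to Quadratic Equations

The next lemma combines two familiar ideas: quantum expanders obtained from groups [19], and consistency checks along expander graphs [20]. For $S\subseteq\Omega$, let $\Pi_S$ be the coordinate projector on $\mathbb C^\Omega$.

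**Lemma 3.** *There is an absolute constant $b$ with the following property. Given a set $\Omega$ with $|\Omega|\ge2$, one can compute in polynomial time an integer $D$ and, for any given partition $\mathcal P$ of $\Omega$, a set $\mathcal U_{\mathcal P}$ of at most $b$ signed permutation matrices on $\mathbb C^\Omega\otimes\mathbb C^D$. These commute with $\mathcal A_{\mathcal P}=\operatorname{span}\{\Pi_S\otimes I_D:S\in\mathcal P\}$, and for all $X$,*
$$\|X-\mathbb E_{\mathcal P}X\|^2\le b\sum_{U\in\mathcal U_{\mathcal P}}\|UX-XU\|^2,\tag{6}$$
*where $\mathbb E_{\mathcal P}$ is the orthogonal projection onto $\mathcal A_{\mathcal P}$.*

*Proof.* Let $p$ be the smallest prime with $p\ge|\Omega|$, and $D=p^2+p+1$. We use three families of matrices. Let $\delta^2$ be the sum in (6).

First, $SL_3(\mathbb Z)$ acts doubly transitively on the $D$ points of the projective plane over $\mathbb F_p$. Include its six elementary generators, acting on $\mathbb C^D$. By property (T) [21], in any unitary representation of this group, the distance from a vector to the invariant vectors is at most an absolute constant times its largest displacement by a generator. Apply this to conjugation. Then $X$ is within $O(\delta)$ of a matrix $X'$ whose $(\omega,\omega')$ block has constant diagonal $\alpha_{\omega\omega'}$ and constant off-diagonal entries $\beta_{\omega\omega'}$.

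Second, let $2^s$ be the largest power of two not exceeding $D$. Give each $\omega\in\Omega$ a different nonconstant Walsh function $\theta_\omega$ of length $2^s$, padded with ones to length $D$. Include the diagonal matrix $\Theta$ with entries $\theta_\omega(k)$. For $\omega\ne\omega'$, we have $\theta_\omega(k)\ne\theta_{\omega'}(k)$ for at least $D/4$ indices. For all $\omega,\omega'$, we have $\theta_\omega(k)\ne\theta_{\omega'}(k')$ for at least $2^{2s-1}-2^s\ge D^2/16$ pairs $k\ne k'$. Hence
$$\|X'-\operatorname{diag}(\alpha_{\omega\omega})\otimes I_D\|\le2\|\Theta X'-X'\Theta\|=O(\delta).$$

Third, regular multigraphs of fixed degree and with a fixed spectral gap can be constructed in polynomial time on any number of vertices [22]. Place one on each class of $\mathcal P$. The adjacency matrix of their union is a sum of a bounded number of permutation matrices. Include these, acting on $\mathbb C^\Omega$. The spectral gap puts $\operatorname{diag}(\alpha_{\omega\omega})\otimes I_D$ within $O(\delta)$ of $\mathcal A_{\mathcal P}$.

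All three families commute with $\mathcal A_{\mathcal P}$. ∎

Applied blockwise, (6) also holds with an extra factor $\mathbb C^F$. There $\mathbb E_{\mathcal P}$ averages the diagonal $F\times F$ blocks over each class, so it does not increase the spectral norm.

Given a game, let $\Omega=\{1,\dots,m\}\times\{1,2\}$. Label $(k,1)$ by $u_k$ and $(k,2)$ by $v_k$. Let $\mathcal P$ be the partition by label, with classes indexed by the questions, and let $\mathcal P_0=\{\Omega\}$. Put
$$h=2mD,\qquad n=(a+1)h,\qquad S_{cc'}=\sum_{k:(c,c')\in\mathcal F_k}e_{(k,1)}e_{(k,2)}^\top\otimes I_D.$$
We add an *idle* answer $0$ and consider the following triples $(c,c',U)$:

1. $c\ne c'$ in $\{0,\dots,a\}$, and $U\in\{I\}\cup\mathcal U_{\mathcal P}$;
2. exactly one of $c,c'$ is $0$, and $U\in\mathcal U_{\mathcal P_0}$;
3. $c,c'\ge1$, and $U=S_{cc'}$.

For each triple, list $e_ce_{c'}^\top\otimes U$ and $\mathrm i$ times this matrix. We obtain partial isometries $K_1,\dots,K_r$ on $\mathbb C^n$. After padding with zero matrices, $r$ depends only on $a$. Colorings were related to isotropic subspaces in a similar spirit in [23].

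Let $Z\in\mathbb C^{nF\times hF}$ consist of square blocks $Z_0,\dots,Z_a$. Write $Z_+$ for the part formed by $Z_1,\dots,Z_a$, and define
$$\Delta(Z)=\|Z^HZ-I\|^2+\sum_j\|Z^HK_jZ\|^2.$$
Two kinds of isometries $Z$ matter. The *idle solution* $Z_0=I$, $Z_+=0$ has $\Delta=0$. A strategy of dimension $F$ and loss $\lambda$ gives $Z_0=0$ and $Z_c=\sum_q\Pi_q\otimes I_D\otimes E_c^q$. Only the third kind of triple then contributes, and
$$\|Z_+\|^2=hF,\qquad\Delta(Z)=hF\lambda.\tag{7}$$

**Lemma 4.** *Let $\|Z\|_{\rm op}^2\le R$. Assume either that all strategies of dimension at most $F$ have loss at least $\epsilon$, or that $Z$ is local and all classical strategies have loss at least $\epsilon$. Then $\|Z_+\|^2\le C\Delta(Z)$, where $C$ depends only on $a$, $R$ and $\epsilon$.*

*Proof.* Write $X\approx Y$ if $\|X-Y\|^2\le C\Delta(Z)$ for such a constant. This relation survives multiplication by matrices of bounded spectral norm.

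Put $X_c=Z_cZ_c^H$ and $\Sigma=\sum_cX_c$. The matrices $\Sigma$ and $Z^HZ$ have the same size and trace. Moreover,
$$\|\Sigma\|^2=\sum_{c,c'}\|Z_c^HZ_{c'}\|^2,\qquad\|Z^HZ\|^2\ge\sum_c\|Z_c^HZ_c\|^2.$$
It follows that
$$\|\Sigma-I\|^2\le\|Z^HZ-I\|^2+\sum_{c\ne c'}\|Z_c^HZ_{c'}\|^2\le\Delta(Z).$$
For every listed triple, $X_cUX_{c'}=Z_c(Z_c^HUZ_{c'})Z_{c'}^H\approx0$. Therefore
$$UX_c\approx\Sigma UX_c\approx X_cUX_c\approx X_cU\Sigma\approx X_cU$$
for $U\in\mathcal U_{\mathcal P}$, and also for $U\in\mathcal U_{\mathcal P_0}$ when $c=0$. Set $\bar X_0=\mathbb E_{\mathcal P_0}X_0$ and $\bar X_c=\mathbb E_{\mathcal P}X_c$ for $c\ge1$. Lemma 3 gives $\bar X_c\approx X_c$. Thus $\sum_c\bar X_c\approx I$ and $\bar X_c\bar X_{c'}\approx0$ for $c\ne c'$, whence $\bar X_c^2\approx\bar X_c$.

We round these matrices to projectors by a standard argument, as in [24]. Let $\chi$ be the indicator of $[1/2,\infty)$, so that $|t-\chi(t)|\le2|t^2-t|$. Define successively
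$$Q_c=I-\sum_{c'<c}E_{c'},\qquad E_c=\chi(Q_c\bar X_cQ_c)\ \ (c<a),\qquad E_a=Q_a.$$
These are orthogonal projectors with sum $I$. If $E_{c'}\approx\bar X_{c'}$ for all $c'<c$, then $Q_c\bar X_cQ_c\approx\bar X_c$, and so $E_c\approx\bar X_c$ for $c<a$. The same follows for $c=a$ by summation.

All these operations stay within $\mathcal A_{\mathcal P}\otimes\mathbb C^{F\times F}$, so $E_c=\sum_q\Pi_q\otimes I_D\otimes E_c^q$. Since $E_0=\chi(\bar X_0)$, the projector $E_0^q$ does not depend on $q$. Let $F'\le F$ be the dimension of its kernel. If $F'>0$, the projectors $E_c^q$ with $c\ge1$ form a strategy on that kernel. If $Z$ is local, they are all diagonal, and the strategy is a direct sum of classical ones. Under either assumption,
$$\tfrac12\epsilon hF'\le\sum_{c,c'\ge1}\|E_cS_{cc'}E_{c'}\|^2\le C\Delta(Z).$$
Finally, $Z_c\approx\Sigma Z_c\approx X_cZ_c\approx E_cZ_c$, and $\sum_{c\ge1}\|E_cZ_c\|^2\le RhF'$. The result follows. ∎

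### B. From Quadratic Equations to Three Subspaces

The idea is to make the integral in Lemma 2 penalize $\Delta(Z)$. We need a quantitative concavity bound that tolerates a non-Hermitian part.

**Lemma 5.** *If $P,N$ are Hermitian, $0\preceq P\preceq RI$ and $R\ge1$, then*
$$\operatorname{tr}(P-I)-\log|\det(P+\mathrm iN)|\ge\frac{\|P-I\|^2}{2R^2}-32\|N\|^2.$$

*Proof.* Consider first scalars $p,q$. Taylor's theorem gives $\log p\le p-1-(p-1)^2/(2R^2)$ on $(0,R]$. If $p\ge1/8$, combine this with $\log|p+\mathrm iq|\le\log p+32q^2$. If $p<1/8$, use $\log|p+\mathrm iq|\le-\log8+32q^2$ and $\log8>3/2$.

In general, choose an orthonormal basis in which $P+\mathrm iN$ is triangular, and apply the scalar bound to its diagonal. In this basis, corresponding off-diagonal entries of $P$ and $N$ have equal moduli. Including them can therefore only decrease the right-hand side. ∎

**Theorem 2 (Reduction).** *For all $a$ and $\epsilon>0$, there are $\tau,\kappa>0$ and a polynomial-time map from games with $a$ answers to instances with $L=3$, entries in $\mathbb Q(\mathrm i)$, and $\kappa^{-1}I\preceq V_\ell\preceq\kappa I$. The map also gives a number $J^\circ\ge J_1$, with $e^{J^\circ-M}$ rational, such that:*

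1. *if a strategy of dimension $F$ has loss at most $\tau$, then $J_F\le J^\circ-\tau M$;*
2. *if all strategies of dimension at most $F$ have loss at least $\epsilon$, then $J_F=J^\circ$;*
3. *if all classical strategies have loss at least $\epsilon$, then $J_{\rm loc}=J^\circ$.*

*Proof.* *Weights.* Let $t_j=j/(2r)$ for $-r\le j\le r$, and $s_j=(2j-1)/(4r)$ for $1\le j\le r$. Partial fractions give
$$\phi(y)=\prod_{j=1}^r\frac{1+s_j^2y^2}{1+t_j^2y^2}=\sum_{j=-r}^r\frac{x_j}{1+t_j^2y^2},\qquad x_{-j}=x_j,$$
with $x_0=\prod_js_j^2/t_j^2$ and, for $j\ge1$,
$$2x_j=\frac{\prod_{k=1}^r(1-s_k^2/t_j^2)}{\prod_{1\le k\le r,\ k\ne j}(1-t_k^2/t_j^2)}.$$
The numerator and denominator each have $r-j$ negative factors, so all $x_j$ are positive rationals. Define
$$p_j(y)=\frac{x_j}{(1+t_j^2y^2)\phi(y)},\qquad\gamma_j=\int p_j\,d\nu.$$
Then $\sum_jp_j=1$. The functions $p_0,\dots,p_r$ are linearly independent, and each $t_jyp_j(y)$ is bounded because $\phi\ge x_0$. Each $p_j$ is a rational combination of $1$ and the functions $(1+s_k^2y^2)^{-1}$, whose integrals are $(1+s_k)^{-1}$. Hence the $\gamma_j$ are positive rationals.

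*The instance.* For $1\le j\le r$, put
$$\Lambda_j=\Lambda_{-j}=\begin{bmatrix}\frac35I+\frac45K_j\\ \frac45(I-K_j^HK_j)\end{bmatrix}.$$
Since $K_j^HK_j$ is a projector,
$$\Lambda_j^H\Lambda_j=I+\tfrac{12}{25}(K_j+K_j^H).\tag{8}$$
Let $M=(4r+1)n$. Split $w\in\mathbb C^M$ into blocks $b_j$, $-r\le j\le r$, where $b_0$ has length $n$ and the others have length $2n$. Let $T=\operatorname{diag}(t_jI)$ and $\Xi=\operatorname{diag}(x_jI)$. Set
$$d=(h,\ 2rn+n-h,\ 2rn),\qquad V_2=\Xi(I+T)^{-1},\qquad V_3=\Xi(I-T)^{-1},$$
and define $V_1$ by
$$w^HV_1w=\sum_j\gamma_j\|b_j\|^2+\beta\sum_{j\ne0}\|b_j-\Lambda_jb_0\|^2-\eta\|(b_0)_+\|^2.$$
Here $(b_0)_+$ omits the idle block of $b_0$. The rational constants $\beta>0$ and $0<\eta\le\gamma_0/2$ are chosen below, depending only on $a$ and $\epsilon$. We have $V_1\succeq I/R$ with $R=2/\min_j\gamma_j$, independently of $\beta$ and $\eta$. The bounds involving $\kappa$ follow.

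*The reduced cost.* In the $F$-fold instance, let $W_1$ have blocks $B_j$. Write
$$Z=B_0,\qquad Y_j=B_j^HB_j,\qquad\rho=\sum_{j\ne0}\|B_j-\Lambda_jZ\|^2,$$
$$P(y)=\sum_jp_j(y)Y_j,\qquad N(y)=-\sum_{j\ge1}t_jy\,p_j(y)(Y_j-Y_{-j}).$$
Then $\sum_jx_jY_j/(1+\mathrm it_jy)=\phi\,(P+\mathrm iN)$. The matrix $T$ has $2rn$ eigenvalues of each sign, so Lemma 2 applies after the substitution $W\mapsto\Xi^{1/2}W$. It yields
$$\min_{W_2,W_3}\mathcal J(W)=FJ^\circ+\mathcal E(W_1),$$
where
$$J^\circ=M+\log\frac{\det\Xi}{\det(I+|T|)}-2h\sum_{j=1}^r\log\frac{1+s_j}{1+t_j}$$
and
$$\mathcal E(W_1)=\beta\rho-\eta\|Z_+\|^2+\int\Big[\operatorname{tr}(P-I)-\log|\det(P+\mathrm iN)|\Big]d\nu.\tag{9}$$
Here we used $\sum_j\gamma_j\operatorname{tr}Y_j-hF=\int\operatorname{tr}(P-I)\,d\nu$.

*Lower bound.* We may normalize $W_1^HV_1W_1=I$. This does not increase the cost, and it preserves locality because the Gram matrix of a local $W_1$ is block diagonal over mixtures. Then $\|W_1\|_{\rm op}^2\le R$ and $0\preceq P\preceq RI$. In this step, $C$ denotes constants depending only on $r$.

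We have $\|Y_{\pm j}-Z^H\Lambda_j^H\Lambda_jZ\|^2\le C\rho$. Thus $\|N(y)\|^2\le C\rho$ for all $y$. By (8), also
$$\Big\|Y_j+Y_{-j}-2I-2(Z^HZ-I)-\tfrac{24}{25}Z^H(K_j+K_j^H)Z\Big\|^2\le C\rho.\tag{10}$$
Furthermore,
$$P-I=p_0(Z^HZ-I)+\sum_{j\ge1}p_j(Y_j+Y_{-j}-2I).$$
By linear independence of the $p_j$ in $L^2(\nu)$, each matrix coefficient on the right has squared norm at most $C\int\|P-I\|^2d\nu$. Our list contains each matrix together with $\mathrm i$ times it, so the Hermitian parts in (10) control every $Z^HK_jZ$. Consequently,
$$\Delta(Z)\le C\Big(\rho+\int\|P-I\|^2d\nu\Big).$$
Inserting Lemma 5 into (9), we obtain an integer $C_1$, depending only on $r$, such that
$$\mathcal E(W_1)\ge C_1^{-1}\Delta(Z)+(\beta-C_1)\rho-\eta\|Z_+\|^2.$$
Choose $\beta=C_1$ and $\eta\le1/(C_1C_2)$, where $C_2$ is the constant of Lemma 4. Then $\mathcal E\ge0$ under either assumption of that lemma. This proves $J_F\ge J^\circ$ in part 2 and $J_{\rm loc}\ge J^\circ$ in part 3.

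*Upper bound.* Let $Z$ be an isometry, and take $B_0=Z$ and $B_j=\Lambda_jZ$. Then $\rho=0$ and $N=0$. By (8), $P\succeq I/25$ and $\|P-I\|^2\le\Delta(Z)$. Taylor's theorem in (9) gives
$$\mathcal E(W_1)\le-\eta\|Z_+\|^2+313\,\Delta(Z).$$
The idle solution shows that $J_1\le J^\circ$, which completes parts 2 and 3. For a strategy of loss $\lambda$, (7) gives $J_F\le J^\circ-h(\eta-313\lambda)$. Since $M=(4r+1)(a+1)h$, part 1 holds with
$$\tau=\min\Big\{\frac\eta{626},\ \frac{\eta}{2(4r+1)(a+1)}\Big\}.\quad∎$$

### C. Undecidability and Hardness

**Theorem 3 (Undecidability).** *There are absolute constants $\tau,\kappa>0$ with the following property. Consider instances with $L=3$, entries in $\mathbb Q(\mathrm i)$, $\kappa^{-1}I\preceq V_\ell\preceq\kappa I$, and $J_{\rm loc}=J_1$. No algorithm distinguishes between*
$$J_F=J_1\ \text{ for all }F\qquad\text{and}\qquad J_\infty\le J_1-\tau M.$$

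*Proof.* In (G1), we may assume $a\ge4$ and $\epsilon\le1/9$, since an answer can be duplicated without changing the attainable losses. Given a Turing machine, construct its game and enumerate the classical strategies. If one has loss below $\epsilon$, the machine halts. In that case, replace the game by the magic square game (G3), with duplicated answers as needed.

Apply Theorem 2. Part 3 gives $J_{\rm loc}=J_1=J^\circ$. If the machine halts, part 1 gives the second alternative. Otherwise part 2 gives the first. A distinguishing algorithm would thus decide the halting problem. ∎

**Corollary 2.** *There are absolute constants $\tau,\kappa>0$ such that, for $L=3$ and $\kappa^{-1}I\preceq V_\ell\preceq\kappa I$:*

1. *no computable function of the instance bounds the smallest $F$ with $J_F\le J_\infty+\tau M/2$;*
2. *approximating $J_1$ within additive error $\tau M/3$ is NP-hard;*
3. *some instance has $J_4\le J_{\rm loc}-\tau M$.*

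*Proof.* For each fixed $F$, (2) is a maximum of a computable Lipschitz function over a compact set, so $J_F$ can be computed to any precision. A bound as in part 1 would then contradict Theorem 3. For part 2, apply Theorem 2 with $F=1$ to (G2). For part 3, apply it to (G3). Take the smallest $\tau$ and the largest $\kappa$ among the three cases. ∎

### D. Discussion

The order of the gap is optimal. The bounds on $V_\ell$ imply $|J_F-M|\le M\log\kappa$, so the gain never exceeds $2M\log\kappa$. Three subspaces are also the fewest possible, by Theorem 1.

Corollary 2 explains why the two-subspace solution of [1] has resisted extension: unless P = NP, there is no polynomial-time counterpart for three subspaces of arbitrary dimensions. Part 3 adds an unconditional obstacle. Any lower bound on (1) that is multiplied by $F$ under $F$-fold stacking, as the two-subspace formula is, cannot exceed $J_\infty$. On some instance it therefore misses $J_1$ by at least $\tau M$.

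These are worst-case statements about the surrogate with fixed weights. The constant $\tau$ is very small, and the instances of Section IV are large. We make no claim that joint demixing improves the separation of recorded audio.

## V. Conclusion

We determined when identical parallel mixtures can be demixed separately without increasing the JISA surrogate. This is always possible for two subspaces, and for two sources with a background of any dimension. For every other choice of dimensions, it can fail with two mixtures. With three subspaces, whether it fails is undecidable, even when the only alternatives are no gain and a fixed gain per sensor.
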